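# DIMENSION AND RATE OF CONVERGENCE OF THE VALUES FOR MONOTONE DYNAMICAL EQUILIBRIUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a monotone equilibrium bifunction, convex and lower semicontinuous in its second variable. Let $z$ be an equilibrium point and $u$ a trajectory of the associated dynamical system with Tikhonov control $\varepsilon$. The value $F(z,u(t))$ is known to be $o(1/t)$, for $\varepsilon=0$, when $F$ satisfies a triangle-type inequality. We show that without this inequality the rate depends on the dimension.

For $\varepsilon=0$, the rate $o(1/t)$ always holds in the plane. In $\mathbb R^d$, $d\ge3$, the value is $o(t^{-2/d})$ if $F(z,\cdot)$ is Lipschitz on bounded sets. This exponent is optimal for $d=3$ and within a factor two of optimal for $d\geq4$. In infinite dimension there is no rate. For measurable controls $\varepsilon(t)=O(1/t)$, $d\ge2$, and under the same Lipschitz condition, the value is $O(t^{-2/(d+1)})$. If moreover the unregularized flow is a linear rotation near $z$, the optimal exponent for this class of controls is $2/(\lfloor d/2\rfloor+2)$. The upper bounds come from the Kneser–Poulsen inequality for continuous contractions.

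*Mathematics Subject Classification.* 37N40, 47H20, 52A38, 90C33.

*Key words and phrases.* Monotone bifunction, non-ergodic rate, Tikhonov regularization, Kneser–Poulsen inequality, saddle point problem.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. We consider bifunctions $F:K\times K\to\mathbb R$ satisfying the conditions of Blum and Oettli [4]:

- $(H_1)$ $F(x,x)=0$ for all $x\in K$;
- $(H_2)$ $F(x,y)+F(y,x)\le0$ for all $x,y\in K$;
- $(H_3)$ each $F(\cdot,y)$ is upper semicontinuous on segments;
- $(H_4)$ each $F(x,\cdot)$ is convex and lower semicontinuous.

These conditions are assumed everywhere below. The letter $z$ denotes a point of the equilibrium set $S_F=\{z\in K:F(z,\cdot)\ge0\}$, supposed nonempty. Given a locally integrable control $\varepsilon\ge0$, a *solution* is a locally absolutely continuous $u:[0,+\infty[\to K$ such that, for a.e. $t$,
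$$\langle\dot u(t)+\varepsilon(t)u(t),y-u(t)\rangle+F(u(t),y)\ge0\qquad\forall y\in K.\tag{$DEP_\varepsilon$}$$
We write $(DEP)$ when $\varepsilon\equiv0$. For existence of solutions, see [7, 2].

Balhag, Chbani and Riahi [2, Section 4] measure progress by the *value* $F(z,u(t))$. This is the objective error for a minimization problem and the primal-dual gap at $z$ for a saddle-point problem. They prove $F(z,u(t))=o(1/t)$ for $(DEP)$ and for nonincreasing integrable controls, assuming that for some $c\ge0$ and $p>1$
$$F(z,y')\ge F(z,y)+F(y,y')-c\|y'-y\|^p\qquad\forall z\in S_F,\ \forall y,y'\in K.\tag{1}$$
Condition (1) makes the value nonincreasing along $(DEP)$, as for gradient flows [12]. Without it the value is still integrable, but may have tall, thin peaks at late times. We ask how tall these peaks can be.

For general monotone flows, the classical theory gives ergodic convergence [1] and describes limit sets [10]. The usual $O(1/t)$ gap estimates concern averages [14], and in discrete time last iterates can be slower than averages [11]. Pointwise rates are available under further structure, such as cocoercivity [5], assumptions on a Lagrangian [15], or a prescribed control $c/t$ [16]. We know of no earlier pointwise rate for the values of a general monotone flow.

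Section 2 contains preliminaries. In Section 3 we prove a volume inequality which limits how far the present point of a trajectory can stand apart from its past. It rests on Csikós' theorem on unions of moving balls [9]. The nearest idea known to us is the use of mean width by Manselli and Pucci [13] to bound the length of steepest descent curves.

Section 4 contains the main result, Theorem 4.1, which concerns $(DEP)$. In the plane, condition (1) can simply be removed. In $\mathbb R^d$ the value is $o(t^{-2/d})$ when $F(z,\cdot)$ is Lipschitz on bounded sets, which is automatic if $K=\mathbb R^d$.

In Section 5, under the same Lipschitz condition, we allow any measurable control $\varepsilon(t)=O(1/t)$ and obtain the exponent $2/(d+1)$. It improves to $2/(\lfloor d/2\rfloor+2)$ when $z$ is a centre (Definition 5.1).

Section 6 shows that the last exponent is optimal for every $d\ge2$, and that $2/3$ is optimal for $(DEP)$ in $\mathbb R^3$. Thus *the rate $o(1/t)$ holds along $(DEP)$ for all $F$ satisfying $(H_1)$–$(H_4)$ if and only if $\dim\mathcal H\le2$*. For $d\ge4$ and a general equilibrium, we determine the exponent only up to a factor two.

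## 2. Preliminaries

Until Section 6.2, $\mathcal H=\mathbb R^d$ with $d\ge2$. We write $B(x,r)$ for closed balls, $\operatorname{Vol}$ for volume, and $|E|$ for the measure of a set of times.

**Lemma 2.1.** *There is a continuous semigroup $(S(s))_{s\ge0}$ of nonexpansive maps of a closed set $\mathcal D\ni z$, fixing $z$, such that every solution $u$ stays in $\mathcal D$ and satisfies*
$$\|u(t+s)-S(s)y\|\le\|u(t)-y\|+\int_t^{t+s}\varepsilon\|u\|\qquad(y\in\mathcal D),\tag{2}$$
$$\frac12\frac d{dt}\|u-z\|^2+F(z,u)\le\varepsilon\langle u,z-u\rangle\quad\text{a.e.}\tag{3}$$
*Moreover, $u$ is bounded.*

*Proof.* By $(H_2)$, the pairs $(x,\xi)$ with $x\in K$ and $F(x,\cdot)\ge\langle\xi,\cdot-x\rangle$ on $K$ form a monotone graph. Let $A$ be a maximal monotone extension. Then $0\in Az$ and $\dot u+Au\ni-\varepsilon u$. Take for $S$ the semigroup generated by $-A$ on the closure of its domain. Inequality (2) is the standard comparison of solutions [6, Chapter III].

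For (3), put $y=z$ in $(DEP_\varepsilon)$ and use $(H_2)$. The right side of (3) is nonpositive when $\|u-z\|\ge\|z\|$, so $u$ is bounded. $\square$

The next result is the Kneser–Poulsen conjecture for continuous motions; see [3] for its history.

**Lemma 2.2** (Csikós [9]). *If $x_1(s),\dots,x_N(s)\in\mathbb R^d$ move continuously and all their mutual distances are nonincreasing, then $\operatorname{Vol}\bigcup_iB(x_i(s),r_i)$ is nonincreasing, for any fixed radii $r_i$.*

Contracting the points $\lambda x_i$ radially to the points $x_i$ gives, for $\lambda\ge1$,
$$\operatorname{Vol}\bigcup_iB(x_i,\lambda r_i)\le\lambda^d\operatorname{Vol}\bigcup_iB(x_i,r_i).\tag{4}$$

Fix a ball $B(z,R)$ containing the trajectory. A *minorant* is an affine function $\ell$ with $\ell\le F(z,\cdot)$ on $K\cap B(z,R)$. In particular $\ell(z)\le0$. By $(H_4)$, $F(z,\cdot)$ is the supremum of its minorants on that set. If it is $\Lambda$-Lipschitz there, it has a convex $\Lambda$-Lipschitz extension to $\mathbb R^d$, so minorants with $\|\nabla\ell\|\le\Lambda$ suffice.

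**Lemma 2.3.** *Let $0<\alpha\le1$, $t>0$ and $\ell(u(t))>0$. There is an interval $[T-L,T]\subset[t/2,t]$, with $0<L\le t/4$, such that $h=\ell(u(T))$ satisfies*
$$\ell(u)\le2h\ \text{ on }[T-L,T],\qquad t^\alpha\ell(u(t))\le4L^\alpha h.\tag{5}$$

*Proof.* Let $T$ maximize $(s-t/2)^\alpha\ell(u(s))$ over $s\in[t/2,t]$, and put $L=(T-t/2)/2$. Both inequalities follow from maximality. $\square$

## 3. A volume inequality along trajectories

**Definition 3.1.** Let $\mu\ge0$. A *$\mu$-arc* is a continuous curve $w:[0,1]\to\mathbb R^d$ lying in the domain of a continuous semigroup $S$ of nonexpansive maps, such that
$$\|w(s+\tau)-S(\tau)y\|\le\|w(s)-y\|+\mu\tau$$
for $0\le s\le s+\tau\le1$ and all $y$ in that domain.

By (2), the curve $s\mapsto(u(T-L+Ls)-z)/\rho$ is a $\mu$-arc, for the rescaled semigroup, whenever $L\varepsilon\|u\|\le\mu\rho$ on $[T-L,T]$.

Given a $\mu$-arc, numbers $r>\kappa\ge0$ and $m>0$, put $r(s)=r-\kappa(1-s)$. For $0\le a\le b\le1$ define
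$$N_{a,b}(y)=\big|\{s\in[a,b]:\|y-w(s)\|\le r(s)\}\big|,\qquad\Psi(a,b)=\int_{\mathbb R^d}\big(1-e^{-N_{a,b}(y)/m}\big)\,dy.$$

**Proposition 3.2.** *Let $X\subset B(w(1),r)$ and $E\subset[0,1]$ be measurable, with $|E|\le m$. Suppose that $X\cap B(w(s),r(s))=\emptyset$ for all $s\notin E$. Then*
$$\operatorname{Vol}X\le3m\Big[2\big(\Psi(0,1)-\Psi(\tfrac12,1)\big)+\frac{d(\mu+\kappa)}{r-\kappa}\,\Psi(0,1)\Big].\tag{6}$$

*Proof.* Let $\Pi$ be a Poisson process of intensity $1/m$ on $[a,b]$. The balls $B(w(s),r(s))$, $s\in\Pi$, all miss a given point $y$ with probability $e^{-N_{a,b}(y)/m}$. Hence
$$\Psi(a,b)=\mathbb E\operatorname{Vol}\bigcup_{s\in\Pi}B(w(s),r(s)).$$
Let $0<\tau\le1-b$ and $\lambda=1+(\mu+\kappa)\tau/(r-\kappa)$. Then
$$B(w(s+\tau),r(s+\tau))\subset B(S(\tau)w(s),\lambda r(s)).$$
The semigroup moves the finitely many centres continuously and does not increase their distances. Lemma 2.2 and (4), followed by taking expectations, give
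$$\Psi(a+\tau,b+\tau)\le\lambda^d\,\Psi(a,b).\tag{7}$$

By Fubini's theorem, $\Psi$ has the continuous partial derivatives
$$\partial_b\Psi=\frac1m\int_{B(w(b),r(b))}e^{-N_{a,b}/m},\qquad\partial_a\Psi=-\frac1m\int_{B(w(a),r(a))}e^{-N_{a,b}/m}.$$
Differentiate (7) at $\tau=0$ and let $b\to1$. We get
$$\partial_b\Psi(a,1)\le-\partial_a\Psi(a,1)+\frac{d(\mu+\kappa)}{r-\kappa}\Psi(0,1).$$
On $X$ we have $N_{a,1}\le m$, so the left side is at least $\operatorname{Vol}X/(3m)$. Integration over $a\in[0,1/2]$ gives (6). $\square$

We need two further properties of $(DEP)$. The first says that a trajectory cannot approach an equilibrium abruptly.

**Lemma 3.3.** *There is a constant $\Gamma_d$, depending only on $d$, with the following property. If $u$ solves $(DEP)$, $\varrho(t)=\|u(t)-z\|$, $T>0$ and $\varrho(T)>0$, then*
$$\varrho(t)\le\Gamma_d\Big(\varrho(T)+\varrho(0)\frac{T-t}T\Big)\qquad(0\le t\le T).$$

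*Proof.* Put $a=\varrho(T)$, $v=\varrho(0)/T$ and $g(t)=\varrho(t)/(a+v(T-t))$, so that $g(0)\le1$. Suppose $g(t^*)>8^p$ for an integer $p$. For $1\le i\le p$, let $t_i$ be the last time before $t^*$ at which $g=8^i$. Then $t_1<\dots<t_p$ and
$$\varrho(t)\ge\varrho(t_i)-8^iv(t-t_i)\qquad(t_i\le t\le t^*).$$

Let $i<j$ and $s=T-t_j$. By (3), $\varrho(t_i)\ge\varrho(t_j)$. This gives $T-t_i\ge8s$, hence $t_i+s\le t_j$. By nonexpansiveness,
$$\|u(t_i)-u(t_j)\|\ge\|u(t_i+s)-u(T)\|\ge\varrho(t_i)-8^i(vs+a)\ge\varrho(t_i)-\tfrac18\varrho(t_j).$$
With $e_i=(u(t_i)-z)/\varrho(t_i)$, we also have
$$\|u(t_i)-u(t_j)\|\le\varrho(t_i)-\varrho(t_j)+\varrho(t_j)\|e_i-e_j\|.$$
So the unit vectors $e_1,\dots,e_p$ are $7/8$-separated, and $p$ is bounded in terms of $d$. $\square$

The second property is a form of the classical recurrence of compact orbits, compare [10].

**Lemma 3.4.** *Let $u$ solve $(DEP)$ and let $\gamma>0$. There are $t_0,c>0$ such that, for every $t\ge t_0$ and every interval $I\subset[t_0,+\infty[$ of finite length at least $t_0$,*
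$$\big|\{s\in I:\|u(s)-u(t)\|\le\gamma\}\big|\ge c|I|.$$

*Proof.* Since $u$ is bounded, we can choose $t_0>0$ so that every $u(t')$ is within $\gamma/2$ of some $u(s')$ with $s'\le t_0$. If $t'\geq t_0$, the lag $\tau=t'-s'$ satisfies $\|u(t+\tau)-u(t)\|\le\gamma/2$ for all $t\ge t_0$. Every closed interval of length $t_0$ in $[0,+\infty[$ contains such a lag.

Hence, for $t\ge t_0$, every closed interval of length $t_0$ in $[t_0,+\infty[$ contains a time $s$, equal to $t$ or $t\pm\tau$, with $\|u(s)-u(t)\|\le\gamma/2$. The conclusion follows because $u$ is uniformly continuous: $\|u(s+\tau)-u(s)\|\le\|u(\tau)-u(0)\|$. $\square$

## 4. Rate of convergence of the values

**Theorem 4.1.** *Let $u$ solve $(DEP)$ in $\mathbb R^d$, let $z\in S_F$ and put $R=\|u(0)-z\|$.*

*(i) If $d=2$, then $F(z,u(t))\le CR^2/t$ for all $t>0$, with $C$ an absolute constant, and $F(z,u(t))=o(1/t)$ as $t\to+\infty$.*

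*(ii) If $d\ge3$ and $F(z,\cdot)$ is $\Lambda$-Lipschitz on $K\cap B(z,R)$, then*
$$F(z,u(t))\le C_d\,\Lambda^{1-2/d}R^{1+2/d}\,t^{-2/d}\qquad(t>0),$$
*with $C_d$ depending only on $d$, and $F(z,u(t))=o(t^{-2/d})$ as $t\to+\infty$.*

*Proof.* Put $\alpha=2/d$. Let $\ell$ be a minorant with $\ell(u(t))>0$. Write $\nabla\ell=\eta n$ with $\|n\|=1$ and $\eta>0$; in case (ii) we take $\eta\le\Lambda$. Let $T,L,h$ be given by Lemma 2.3. In Steps 1–3, constants depend only on $d$.

**Step 1.** *Normalization and the exceptional times.* Put $a=\|u(T)-z\|$, so that $0<a\le R$, and define
$$L'=\frac{La}R,\qquad w(s)=\frac{u(T-L'+L's)-z}a,\qquad x=w(1),\qquad\delta=\frac h{\eta a}.$$
Then $w$ is a $0$-arc and $\|x\|=1$. Lemma 3.3 gives $\|w\|\le2\Gamma_d$. Since $\ell(z)\le0$, we have $0<\delta\le\langle n,x\rangle\le1$.

Let $b(s)=w(s)-x$ and $q(s)=\|w(s)\|^2-1$. Along the arc, $\ell(u)=h(1+\langle n,b\rangle/\delta)$, so (5) gives $\langle n,b\rangle\le\delta$. Set
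$$E=\{s\in[0,1]:\langle n,b(s)\rangle>-\delta/2,\ q(s)<5\delta\}.\tag{8}$$
By (3), $q$ is nonincreasing and $q'\le-L'h/a^2$ a.e. on $E$. Also $q(1)=0<q(0)$, since $E$ contains a neighbourhood of $1$. Therefore
$$|E|\le m:=\frac{a^2}{L'h}\min\{5\delta,q(0)\}\le\frac{5R}{L\eta}.\tag{9}$$
Considering the two ways in which $s$ can fail to belong to $E$, we find
$$\lambda'q(s)-2\lambda\langle n,b(s)\rangle\ge\delta/4\qquad\big(s\notin E,\ \lambda,\lambda'\in[\tfrac14,\tfrac12]\big).\tag{10}$$

**Step 2.** *Many points are closer to $x$ than to the past.* Define the affine function of $\xi$
$$M_s(\xi)=\|x+\xi-w(s)\|^2-\|\xi\|^2=\|b(s)\|^2-2\langle\xi,b(s)\rangle.$$
Since $q=\|b\|^2+2\langle x,b\rangle$, we have
$$M_s(\lambda n-\lambda'x)=(1-\lambda')\|b\|^2+\lambda'q-2\lambda\langle n,b\rangle.$$
Moreover,
$$M_s(\xi+\zeta)\ge M_s(\xi)-\tfrac12\|b\|^2-2\|\zeta\|^2.\tag{11}$$

Put $\sigma=\sqrt\delta/4$ and $\theta=\|n-x\|\le\sqrt2$. Consider
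$$P=\Big\{\beta(n-x)+\beta'(n+x):\tfrac13\le\beta\le\tfrac5{12},\ |\beta'|\le\tfrac\theta{24}\Big\},\qquad Q=P+B(0,\sigma).$$
Every point of $P$ has the form $\lambda n-\lambda'x$ with $\lambda,\lambda'\in[\frac14,\frac12]$. By (10) and (11),
$$M_s(\xi)\ge\delta/4-2\sigma^2=2\sigma^2\qquad(\xi\in Q,\ s\notin E).\tag{12}$$

The vectors $n-x$ and $n+x$ are orthogonal and $\sqrt2\le\|n+x\|\le2$. So $P$ is a rectangle contained in $B(0,\theta)$, with both sides at least $\theta/12$; it is a point if $\theta=0$. Consequently
$$Q\subset B(0,\theta+\sigma),\qquad\operatorname{Vol}Q\ge c\,(\theta+\sigma)^2\sigma^{d-2}.$$
The set $Q\setminus\{0\}$ is covered by at most $2(\theta+\sigma)^2/\sigma^2$ shells $\{(j-1)\sigma^2<\|\xi\|^2\le j\sigma^2\}$. Hence there is $r\in\,]0,3]$ such that
$$X=x+\{\xi\in Q:r^2-\sigma^2<\|\xi\|^2\le r^2\}$$
has volume at least $c\sigma^d/2$, whatever the value of $\theta$. By (12), $X$ misses $B(w(s),r)$ for every $s\notin E$.

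**Step 3.** *The uniform estimate.* Apply Proposition 3.2 with $\mu=\kappa=0$, and put $D=\Psi(0,1)-\Psi(\frac12,1)$. By (9), $\delta^{d/2}\le CRD/(L\eta)$. Since $h=\eta a\delta$, (5) gives
$$t^\alpha\ell(u(t))\le4L^\alpha h\le C\,\eta^{1-\alpha}a\,(RD)^\alpha.\tag{13}$$
Now $a\le R$ and $D\le\operatorname{Vol}B(0,2\Gamma_d+3)$. Taking the supremum over $\ell$ proves both uniform estimates, because $\eta$ disappears from (13) when $d=2$.

**Step 4.** *From $O$ to $o$.* Suppose that $t^\alpha\ell(u(t))$ is bounded away from zero along a sequence of times $t\to+\infty$ and of minorants as above. All limits below are along this sequence.

By (13), $a$, $D$ and $L^\alpha h$ are bounded away from zero. So $\|u(\cdot)-z\|$ has a positive limit, and $q(0)\to0$. Step 3 gives $h\le F(z,u(T))\to0$. Hence $L,L'\to+\infty$, and $L'h$ is bounded away from zero. By (9), $m\to0$.

Pass to a subsequence along which $r\to r_\infty$. If $r_\infty=0$, then $D\le\Psi(0,1)\to0$, because $1\le\|w\|^2\le1+q(0)$. This is a contradiction.

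If $r_\infty>0$, fix $0<\gamma<r_\infty/2$. Choose a finite $\gamma$-net in $w([0,1])$, and let $U$ be the union of the balls of radius $r-\gamma$ about its points. By Lemma 3.4, eventually $N_{1/2,1}\ge c_\gamma>0$ on $U$. Together with (4), this gives
$$D\le\Big[\Big(\frac{r+\gamma}{r-\gamma}\Big)^d-1+e^{-c_\gamma/m}\Big]\operatorname{Vol}U.$$
The volume of $U$ is bounded, $m\to0$, and $\gamma$ is arbitrary. Again $D\to0$, a contradiction. $\square$

Dimension one is covered by (i), by placing $K$ on a line of the plane. For saddle points we obtain the following.

**Corollary 1.** *Let $\mathcal L:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$, with $d_1,d_2\ge1$, be convex-concave with a saddle point $(\bar x,\bar y)$. Every solution of $-\dot x\in\partial_x\mathcal L(x,y)$, $-\dot y\in\partial_y(-\mathcal L)(x,y)$ satisfies*
$$\mathcal L(x(t),\bar y)-\mathcal L(\bar x,y(t))=o\big(t^{-2/(d_1+d_2)}\big).$$

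*Proof.* Apply Theorem 4.1 to $F((x,y),(x',y'))=\mathcal L(x',y)-\mathcal L(x,y')$. A finite convex function on a Euclidean space is Lipschitz on bounded sets. $\square$

## 5. The Tikhonov regularized system

**Definition 5.1.** The equilibrium $z$ is a *centre* if $z\in\operatorname{int}K$ and, for some skew-symmetric matrix $J$, we have $F(x,y)=\langle J(x-z),y-x\rangle$ for all $x,y$ near $z$.

The condition is local, and the trajectory need not enter the neighbourhood where it holds.

**Theorem 5.2.** *Let $u$ solve $(DEP_\varepsilon)$ in $\mathbb R^d$, $d\ge2$, where $\varepsilon(t)=O(1/t)$ as $t\to+\infty$. Suppose that $F(z,\cdot)$ is Lipschitz on bounded subsets of $K$. Then*
$$F(z,u(t))=O\big(t^{-2/(d+1)}\big).$$
*If moreover $z$ is a centre, then*
$$F(z,u(t))=O\big(t^{-2/(\lfloor d/2\rfloor+2)}\big).$$

*Proof.* Put $p=1$ in the first case and $p=\lceil d/2\rceil$ in the second. The claimed exponent is $\alpha=2/(d+2-p)$.

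Let $\mu=10^{-3}$. Choose $\rho>0$ with $\rho\ge8\sup\|u-z\|$ and $t\varepsilon(t)\|u(t)\|\le\mu\rho$ for large $t$. Take $t$ large and a minorant $\ell$ with $\ell(u(t))>0$ and $\nabla\ell=\eta n$, where $\|n\|=1$ and $\eta\le\Lambda$, a fixed Lipschitz constant. Let $T,L,h$ be given by Lemma 2.3. Constants below do not depend on $t$ or $\ell$.

The curve $w(s)=(u(T-L+Ls)-z)/\rho$ is a $\mu$-arc in $B(0,1/8)$. Define $x$, $b$ and $M_s$ as before, and put
$$\delta=\frac h{\eta\rho}\le\frac18,\qquad\sigma=\frac{\sqrt\delta}4,\qquad q(s)=\|w(s)\|^2-\|x\|^2+\mu(1-s).$$
By (3), $q'\le-2L\rho^{-2}F(z,u)$. So the set $E$ of (8) satisfies $|E|\le m:=5\rho/(L\eta)$, and (10) still holds.

We next construct a set $Y\subset B(0,1/8)$ such that
$$M_s(y-x)=\|w(s)-y\|^2-\|x-y\|^2\ge-\mu(1-s)\qquad(y\in Y,\ 0\le s\le1).\tag{14}$$
In the first case take $Y=\{0\}$; then (14) says that $q\ge0$.

In the second case, convexity of $F(y,\cdot)$ gives $J(y-z)\in Ay$ near $z$. So near $z$ the semigroup is the rotation generated by $-J$. Split $\mathbb R^d$ into $p$ orthogonal $J$-invariant subspaces $V_j$ of dimension one or two. Let $e_j\in V_j$ be a unit vector in the direction of the $V_j$-component of $x$, chosen arbitrarily if that component vanishes. Take
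$$Y=\Big\{\sum_jc_je_j:0\le c_j\le c_*\Big\},$$
with $c_*>0$ small and fixed.

Given $y\in Y$, let $\mathbb T_y$ be the set of points whose components have the norms $c_j$. This set is invariant under the rescaled semigroup, and $y$ is a point of it nearest to $x$. By Definition 3.1,
$$\|x-y\|=\operatorname{dist}(x,\mathbb T_y)\le\operatorname{dist}(w(s),\mathbb T_y)+\mu(1-s)\le\|w(s)-y\|+\mu(1-s).$$
Both norms are at most $1/4$, so (14) follows.

In both cases put
$$Q=\big\{\lambda n-\tfrac12x+\tfrac14y:\tfrac14\le\lambda\le\tfrac12,\ y\in Y\big\}+B(0,\sigma).$$
Then $\operatorname{Vol}Q\ge c\sigma^{d-p}$, and $1/15\le\|\xi\|\le1$ on $Q$. Since $M_s$ is affine,
$$M_s\big(\lambda n-\tfrac12x+\tfrac14y\big)=\tfrac12\|b\|^2+\tfrac14M_s(-x)+\tfrac14M_s(y-x)-2\lambda\langle n,b\rangle.$$
Here $M_s(-x)=q(s)-\mu(1-s)$. From (10), (11) and (14) we obtain
$$M_s(\xi)\ge2\sigma^2-\tfrac12\mu(1-s)\qquad(\xi\in Q,\ s\notin E).$$

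Cut $Q$ into shells as in Step 2 of the preceding proof. We obtain $r\in[1/15,2]$ and $X\subset B(x,r)$ with $\operatorname{Vol}X\ge c\sigma^{d+2-p}$, such that for $y'\in X$ and $s\notin E$
$$\|y'-w(s)\|^2>r^2-\tfrac12\mu(1-s)\ge\big(r-8\mu(1-s)\big)^2.$$
Proposition 3.2 with $\kappa=8\mu$ gives $\delta^{1/\alpha}\le C/(L\eta)$. Thus $L^\alpha h\le C\Lambda^{1-\alpha}$, and (5) concludes the proof. $\square$

## 6. Optimality of the exponents

### 6.1. Finite dimension

Fix $k\ge1$ and put $\omega_j=2^{(j-1)/k}$ for $1\le j\le k$. We use a standard equidistribution estimate on the torus $(\mathbb R/2\pi\mathbb Z)^k$.

**Lemma 6.1.** *For each $M\ge1$ there is $C(M)$ such that, for all sufficiently small $\rho>0$ and all $\theta$, the curve $\theta+t\omega$, $0\le t\le\rho^{-k}$, comes within $\rho$ of $0$ and spends time at most $C(M)$ within $M\rho$ of $0$.*

*Proof.* For $\nu\in\mathbb Z^k\setminus\{0\}$, the number $\langle\omega,\nu\rangle$ is a nonzero algebraic integer of $\mathbb Q(2^{1/k})$ with conjugates $O(\|\nu\|)$. So $|\langle\omega,\nu\rangle|\ge c\|\nu\|^{1-k}$.

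Let $\chi\in C_c^\infty(\mathbb R^k)$, $g\in C_c^\infty(\mathbb R)$, and let $\chi_\rho$ be the periodization of $\chi(\cdot/\rho)$. Then
$$\int\chi_\rho(\theta+t\omega)g(\rho^kt)\,dt=(2\pi)^{-k}\sum_\nu e^{i\langle\nu,\theta\rangle}\hat\chi(\rho\nu)\,\hat g\big(-\rho^{-k}\langle\omega,\nu\rangle\big).$$
If $0<\|\nu\|\le\rho^{-1-1/(2k)}$, the argument of $\hat g$ has modulus at least $c\rho^{-1/2}$. For larger $\nu$, the argument of $\hat\chi$ has norm at least $\rho^{-1/(2k)}$. By rapid decay, the integral tends to $(2\pi)^{-k}\int\chi\int g$, uniformly in $\theta$. Apply this to smooth minorants and majorants of the relevant indicator functions. $\square$

In the following examples a quasi-periodic motion is driven slowly against a dissipative half-space. In case (b) it is driven by a control that resonates with the rotation, an idea taken from the counterexample of Cominetti, Peypouquet and Sorin [8].

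**Theorem 6.2.** *Let $k\ge1$ and $\alpha=2/(k+2)$. In each of the cases*

*(a) $d=2k+1$ and $\varepsilon\equiv0$,*

*(b) $d=2k$ and $\varepsilon$ a suitable continuous control with $0\le\varepsilon(t)\le1/((t+3)\log^2(t+3))$,*

*there exist a bifunction $F$ on $K=\mathbb R^d$, satisfying $(H_1)$–$(H_4)$ and Lipschitz on bounded sets, a centre $z$, and a solution $u$ such that*
$$\limsup_{t\to+\infty}\,(t\log^2t)^\alpha F(z,u(t))>0.$$

*Proof.* **Step 1.** *The bifunction.* In case (a), write points as $(x,v)\in\mathbb C^k\times\mathbb R$ and put $z=(0,-1/2)$. In case (b), put $z=(-8k,0,\dots,0)\in\mathbb C^k$, write points as $z+x$, and set $v\equiv0$. Let
$$\ell=\sum_j\operatorname{Re}x_j-k-v,\qquad\psi(v)=v^2e^{-1/v}\ \ (v>0),\qquad\psi(v)=0\ \ (v\le0).$$
Let $A_0$ be the monotone vector field with components $-i\omega_jx_j$ and, in case (a), last component $\psi(v)$. With $\ell_\pm=\max(\pm\ell,0)$, put
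$$A=A_0+\ell_+\nabla\ell,\qquad F(y,y')=\langle Ay,y'-y\rangle+\ell_-(y)\,\ell_+(y').$$
A direct computation gives
$$F(y,y')+F(y',y)=-\langle A_0y-A_0y',y-y'\rangle-\big(\ell_+(y)-\ell_+(y')\big)^2\le0.$$
The other conditions on $F$ are immediate. Since $Az=0$ and $\ell(z)\le-1/2$, we have $F(z,\cdot)\ge\ell_+/2$. Near $z$, both $\ell_+$ and $\psi$ vanish, so $z$ is a centre. Every solution of $\dot u+Au+\varepsilon u=0$ solves $(DEP_\varepsilon)$.

**Step 2.** *The trajectory.* Let $a>0$ be small, depending on $k$, and write $x_j=r_je^{i\theta_j}$.

- In case (a), start from $x_j=1+a/k$, $v=a$, and put $\gamma(t)=\psi(v(t))$. Then $\dot v=\ell_+-\gamma$, and $v$ stays positive.
- In case (b), start from $x_j=1$ and put $\gamma(t)=a/((t+3)\log^2(t+3))$. Solve the equation with the feedback $\varepsilon=\gamma(t)(\cos\theta_1-\frac12)_+$. This defines $\varepsilon$ as a function of time.

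Put $Z=\sum_jr_j-k-v$. Then $Z(0)=0$ and
$$\ell(u)=Z-\sum_jr_j(1-\cos\theta_j).$$
As long as $r_j\in[\frac12,2]$ and $Z\le\frac14$, the inequality $\ell(u)>0$ forces $Z>0$ and $\cos\theta_j\ge\frac12$ for all $j$. Also
$$\dot Z=\begin{cases}\gamma-\ell_+\big(1+\sum_j\cos\theta_j\big)&\text{in case (a)},\\[2pt]\varepsilon\big(8k\cos\theta_1-\sum_jr_j\big)-\ell_+\sum_j\cos\theta_j&\text{in case (b)}.\end{cases}\tag{15}$$
In case (b) the first term lies between $2k\varepsilon$ and $4k\gamma$. In both cases we deduce
$$Z\ge0,\qquad Z+v+\tfrac12\int_0^t\ell_+\le4ka.$$
Since $|\dot r_j|\le\ell_++C\varepsilon$, each $r_j$ stays within $O(a)$ of $1$. For small $a$, the solution therefore exists and satisfies these bounds for all time.

In case (a), $\ell_+$ is integrable and $v>0$. So $\gamma$ is integrable and $v$ converges, necessarily to $0$. Moreover $\frac d{dt}e^{1/v}\le1$. Thus in both cases
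$$\gamma(t)\to0,\qquad\liminf_{t\to+\infty}\gamma(t)\,t\log^2t>0.$$
It remains to refute the assumption
$$\ell_+(u(t))=o(\gamma(t)^\alpha).\tag{16}$$

**Step 3.** *Under (16), $Z\to0$.* Let $t_1$ be large, $\gamma_1=\gamma(t_1)$ and $Z_1=Z(t_1)$. For a constant $M\geq1$ fixed below, put
$$\delta=\max\{Z_1/M,\gamma_1^\alpha\},\qquad I=[t_1,t_1+\delta^{-k/2}].$$
Since $\alpha k/2=1-\alpha$, we have $\gamma_1|I|\le\gamma_1^\alpha\le\delta$. Let $I'$ be the largest initial subinterval of $I$ on which $\gamma_1/2\le\gamma\le2\gamma_1$ and $\int_{I'}\ell_+\le\gamma_1^\alpha$. On $I'$, variation of constants gives
$$\big|x_j(t)-e^{i\omega_j(t-t_1)}x_j(t_1)\big|+|v(t)-v(t_1)|\le C\gamma_1^\alpha.\tag{17}$$
With $\phi(t)=\theta(t_1)+(t-t_1)\omega$, it follows that
$$\Big|\ell(u(t))-Z_1+\sum_jr_j(t_1)\big(1-\cos\phi_j(t)\big)\Big|\le C_1\delta,\tag{18}$$
where $C_1$ depends only on $k$. Fix $M=C_1+3$.

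Because $\delta\le\max\{4ka,\gamma_1^\alpha\}$, Lemma 6.1 applies with $\rho=\sqrt\delta$ when $a$ is small and $t_1$ is large. By (18), $\ell(u)>0$ requires $\phi$ to be within $O(\sqrt\delta)$ of $0$, and this happens for a bounded total time. Hence (16) gives, as $t_1\to+\infty$,
$$\int_{I'}\ell_+=o(\gamma_1^\alpha).\tag{19}$$

Furthermore, $\gamma/\gamma_1\to1$ uniformly on $I'$. In case (a) this follows from (17), since $\gamma_1^\alpha=o(v(t_1)^2)$ and $(\log\psi)'(v)=O(v^{-2})$. In case (b) it follows from $|I|\le\gamma_1^{\alpha-1}=o(t_1)$. So $I'=I$ for large $t_1$.

By Lemma 6.1, $\phi$ comes within $\sqrt\delta$ of $0$ at some time in $I$. At that time $\ell(u)\le\delta$ by (16), so (18) gives $Z_1\le(C_1+2)\delta<M\delta$. Therefore $\delta=\gamma_1^\alpha$ and $Z_1\le M\gamma_1^\alpha$. In particular $Z\to0$.

**Step 4.** *The contradiction.* We now know that $|I|=\gamma_1^{\alpha-1}\to+\infty$. The first term in (15) has integral at least $c\gamma_1^\alpha$ over $I$. This is clear in case (a). In case (b) it holds because, by (17), $\theta_1$ stays within $o(1)$ of a rotation at unit speed. By (19), the second term has integral $o(\gamma_1^\alpha)$.

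So $Z$ is strictly larger at the end of $I$ than at its beginning, for all large $t_1$. Placing such intervals end to end gives times tending to infinity along which $Z$ strictly increases. This contradicts $Z\geq0$ and $Z\to0$. $\square$

### 6.2. Infinite dimension

**Proposition 6.3.** *There is a continuous quadratic bifunction on a Hilbert space, satisfying $(H_1)$–$(H_4)$ and with $0\in S_F$, with the following property. For every positive function $g$ tending to $0$ at infinity, some solution of $(DEP)$ satisfies $\limsup_{t\to+\infty}F(0,u(t))/g(t)=+\infty$.*

*Proof.* Regard $L^2(]-1,1[;\mathbb C)$ as a real Hilbert space. Let $(Jx)(\xi)=i\xi x(\xi)$, and let $b\ne0$ be smooth with compact support. The function $c(t)=\langle b,e^{tJ}b\rangle$ decays rapidly. After multiplying $b$ by a small constant, we have $\|c\|_{L^1}\le\frac12$ and $8\|c\|_{L^2}^2<\|b\|^2$. Put
$$F(x,y)=\langle Jx,y\rangle+\tfrac12\langle b,y\rangle^2-\tfrac12\langle b,x\rangle^2,\qquad A=J+\langle b,\cdot\rangle b.$$
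Then $u(t)=e^{-tA}u_0$ solves $(DEP)$, and $2F(0,u(t))=\langle v(t),u_0\rangle^2$ with $v(t)=e^{-tA^*}b$.

The function $\beta=\langle b,v\rangle$ satisfies $\beta(t)=c(t)-\int_0^tc(t-s)\beta(s)\,ds$. So $\|\beta\|_{L^2(0,t)}\le2\|c\|_{L^2}$, and
$$\|v(t)\|^2=\|b\|^2-2\int_0^t\beta^2\ge\|b\|^2-8\|c\|_{L^2}^2>0.$$
The sequence $v(n)/\sqrt{g(n)}$ is thus unbounded, and the Banach–Steinhaus theorem provides $u_0$. $\square$

**Remark 1.** Let $\alpha_d$ be the supremum of the exponents $\alpha$ such that $F(z,u(t))=O(t^{-\alpha})$ along $(DEP)$ in $\mathbb R^d$ whenever $F(z,\cdot)$ is Lipschitz on bounded sets. Theorems 4.1 and 6.2(a), with $K$ a hyperplane when $d$ is even, give
$$\alpha_3=\frac23,\qquad\frac2d\le\alpha_d\le\frac2{\lceil d/2\rceil+1}\quad(d\ge4).$$
We do not know $\alpha_d$ for $d\ge4$.

**Remark 2.** For controls $\varepsilon(t)=O(1/t)$, Theorems 5.2 and 6.2 identify the optimal exponent at a centre in every dimension $d\geq2$. In the plane they identify it as $2/3$ without the centre assumption, still under the Lipschitz condition. Thus an integrable control of size $o(1/t)$ can destroy the planar rate $o(1/t)$. The control in Theorem 6.2(b) oscillates, and we do not know whether a nonincreasing integrable control can do the same.
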